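# A Short Proof of the Autoregressive Approximation Theorem for Multiple Frequency I(1) Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer and Wagner showed that long autoregressions fitted to a multiple frequency I(1) process behave like those fitted to a stationary process. The coefficient errors are $O_P((\log T/T)^{1/2})$ uniformly in the lag length, and information criteria follow a deterministic function. We give a short, self-contained proof. One polynomial filter replaces their sub-sampling argument, and monotonicity of the residual sum of squares replaces the uniform theory of stationary autoregressions on which they rely. The proof needs only fourth moments and yields an asymptotic equality in place of two bounds. This equality also shows that their lower bound needs two corrections, neither of which affects the conclusions for BIC.

*JEL Classification:* C13, C32

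*Keywords:* Unit Roots, Seasonal Cointegration, Long Autoregression, Kronecker Indices, Information Criteria

## 1 Introduction

This paper is concerned with least squares autoregressions fitted to multiple frequency I(1), or MFI(1), processes. These are vector processes integrated of order one at finitely many frequencies. The lag length $p$ ranges up to $H_T=o((T/\log T)^{1/2})$, where $T$ is the sample size.

For stationary processes, Shibata (1980) related information criteria to a deterministic loss. Results that hold uniformly up to $H_T$ are due to Hannan and Kavalieris (1986); see Section 7.4 of Hannan and Deistler (1988), henceforth HD. For univariate integrated processes, lag selection is studied by Ng and Perron (1995) and Ing, Sin and Yu (2012).

The MFI(1) result consists of Theorems 3 and 4 of Bauer and Wagner (2005), henceforth BW, and we know of no proof other than theirs. It imports Theorems 6.6.11, 7.4.3 and 7.4.5–7.4.7 of HD, the limit theory of Chan and Wei (1988), and the law of the iterated logarithm. The proofs in HD are reworked once to pass from Yule–Walker to least squares estimators. They are reworked again for stacked and sub-sampled series when the observability index $q$ exceeds one.

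The proof below imports none of these results. It rests on three simplifications.

1. A single filter $A(L)$ converts all but a fixed number of regressors into lags of one invertible stationary process. All values of $q$ are thus treated at once.
2. The residual sum of squares decreases in $p$. A first moment bound at each single lag length therefore gives a uniform expansion.
3. Only three stationary estimates are then needed, and each has a short direct proof.

Several ingredients are borrowed. The separation of a fixed number of integrated regressors, and the splitting (9), are from BW. The filter comes from the classical row selection that defines Kronecker indices (Kailath, 1980). Comparing lags of a process with lags of its innovations is an idea used in HD. The exponential bound in Section B.1 is Lemma B.1 of Bercu and Touati (2008). Theorem 1(ii) is a form of the inequality of Baxter (1962), proved here with the identity known as Kozak's formula (Böttcher and Silbermann, 1999). Lemma 2(iii) is essentially due to Chan and Wei (1988). Monotone interpolation is the usual subsequence device from the strong law of large numbers.

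Section 2 gives the assumptions, Section 3 the stationary estimates and Section 4 the main theorem. Section 5 concludes. Appendix A states the three textbook tools that are used and treats the integrated regressors. Appendix B contains the remaining proofs.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the largest absolute column sum. Put $\kappa_T=(\log T/T)^{1/2}$ and
$$\langle u_t,v_t\rangle=T^{-1}\sum_{t=p+1}^Tu_tv_t^*,\qquad |u_t|_T=\langle u_t,u_t\rangle^{1/2}\quad\text{for scalar }u_t.$$
Constants in $\lesssim$ and $\asymp$ do not depend on $T$, $p$ or any lag. The symbols $O_P$ and $o_P$ are always uniform over matrix entries and over the lags and lag lengths considered.

## 2 Definitions and Assumptions

Let $\lambda_1,\dots,\lambda_H$ be distinct points of the unit circle, forming a set closed under conjugation, and put $D(z)=\prod_k(1-\lambda_kz)$. A sequence $\sum_k\lambda_k^t\beta_k$ is called *harmonic*, with *amplitudes* $\beta_k$. Let $\mathcal W$ be the class of matrix power series $f$ with $\sum_j(1+j)^{3/2}|f_j|<\infty$. A process $f(L)\varepsilon_t$ with $f\in\mathcal W$, where $L$ is the lag operator, is called *stable*.

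**Assumption 1.** The process $y_t\in\mathbb R^s$ satisfies $D(L)y_t=c(L)\varepsilon_t$. Here $c$ has real coefficients, $c(0)=I$, $\sum_jj^{5/2}|c_j|<\infty$, $c(\bar\lambda_k)\ne0$ for all $k$, and $\det c(z)\neq0$ for $|z|<1$.

**Assumption 2.** The sequence $\varepsilon_t$ is strictly stationary with natural filtration $\mathcal F_t$. It satisfies $\mathbb E(\varepsilon_t|\mathcal F_{t-1})=0$, $\mathbb E(\varepsilon_t\varepsilon_t'|\mathcal F_{t-1})=\Sigma>0$ and $\mathbb E|\varepsilon_t|^4<\infty$.

These are implied by Assumptions 1 and 2 of BW.

Expand $1/D(z)=\sum_k\alpha_k/(1-\lambda_kz)$. Take rank factorizations $\alpha_k\lambda_kc(\bar\lambda_k)=C_kK_k$, of rank $n_k$, with conjugate factors at conjugate roots. The $j$th coefficient of $(c(z)-c(\bar\lambda_k))/(1-\lambda_kz)$ has norm at most $\sum_{i>j}|c_i|$. Hence
$$\psi(z):=\frac{c(z)}{D(z)}=\sum_k\frac{zC_kK_k}{1-\lambda_kz}+c_\bullet(z),\qquad c_\bullet\in\mathcal W.$$
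Put $n=\sum_kn_k$, $J=\operatorname{diag}(\lambda_kI_{n_k})$, $C=[C_1,\dots,C_H]$ and $K=[K_1',\dots,K_H']'$. Define, for $t\in\mathbb Z$,
$$x_{t+1}=Jx_t+K\varepsilon_t,\qquad x_1=0,\qquad y_t^0=Cx_t+c_\bullet(L)\varepsilon_t.$$
For fixed $j\ge0$, the process $y^0_{t-j}-CJ^{-j}x_t$ is stable.

A matrix polynomial $\Pi$ *removes the state* if $\sum_j\Pi_jCJ^{-j}=0$, that is, if $\Pi(\bar\lambda_k)C_k=0$ for all $k$. In that case $1-\lambda_kz$ divides $\Pi(z)C_k$, so
$$\Pi\psi\in\mathcal W,\qquad \Pi(L)y_t^0=(\Pi\psi)(L)\varepsilon_t.\tag{1}$$
The choice $\Pi=DI$ shows that $y_t-y_t^0$ is harmonic.

**Assumption 3.** $y_t-y_t^0=CJ^t\chi$ for some random vector $\chi$.

Let $q$ be the least integer for which $\mathcal O=[(CJ^{q-1})',\dots,C']'$ has rank $n$. It exists by the Vandermonde determinant. With $\mathcal O^+$ the Moore–Penrose inverse, put
$$Y^0_{t,p}=[y_{t-1}^{0\prime},\dots,y_{t-p}^{0\prime}]',\qquad \tilde e_t=Y^0_{t+q,q}-\mathcal OJ^q\mathcal O^+Y^0_{t,q}.$$
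The state cancels from $\tilde e_t$. This is the stationary process of BW, since $\mathcal OJ^q\mathcal O^+$ does not depend on the basis of the state space.

Sampled at every $q$th date, $\tilde e_t$ has transfer function $\tilde c(z)=(I-z\mathcal OJ^q\mathcal O^+)\tilde\psi(z)$. Here $\tilde\psi$ maps blocks of $q$ innovations to blocks of $q$ observations:
$$\tilde\psi(z^q)\iota(z)=\iota(z)\psi(z),\qquad\iota(z)=[I,zI,\dots,z^{q-1}I]'.\tag{2}$$

**Assumption 4.** $\det\tilde c(z)\ne0$ for $|z|=1$.

Assumptions 3 and 4 are those of BW. Assumptions 1, 2 and 4 are in force from now on.

## 3 Autoregressive Approximations of Stationary Processes

Let $w_t=b(L)\varepsilon_t\in\mathbb R^s$ with $b,b^{-1}\in\mathcal W$. Fix integers $0\le\nu_i\le q$, $i=1,\dots,s$, with sum $n$. For $p\ge q$, let $W_{t,p}$ collect the $ps-n$ variables $w_{i,t-j}$ with $1\le j\le p-\nu_i$, and let $\Gamma_p$ be its variance. Fix $a\in\mathbb R^s$ with $a'\Sigma a=1$, and put
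$$\eta_t=a'\varepsilon_t,\qquad Q_p=T\langle\eta_t,W_{t,p}\rangle\Gamma_p^{-1}\langle W_{t,p},\eta_t\rangle.$$

**Theorem 1.**

(i) *For scalar processes $u_t=f(L)\varepsilon_t$ and $v_t=g(L)\varepsilon_t$ with summable coefficients,*
$$\mathbb E\max_{0\le i,j,p\le T}\Big|\sum_{t=p+1}^T(u_{t-i}v_{t-j}-\mathbb Eu_{t-i}v_{t-j})\Big|\lesssim T\kappa_T\sum_r|f_r|\sum_r|g_r|.$$

(ii) *The eigenvalues of $\Gamma_p$ are bounded away from zero and infinity, and $\|\Gamma_p^{-1}\|_1\lesssim1$.*

(iii) *$\mathbb E|Q_p-ps|\lesssim\sqrt p$ for $q\le p\le\sqrt T$.*

## 4 Autoregressive Approximations of MFI(1) Processes

The following algebraic lemma supplies the process to which Theorem 1 is applied.

**Lemma 1.** *There is a real $s\times s$ polynomial $A(z)$, whose row degrees $\nu_i$ have sum $n$ and maximum $q$, with these properties.*

(i) *$A$ removes the state and $A_0=A(0)$ is nonsingular. Both $b=A\psi$ and $b^{-1}$ lie in $\mathcal W$.*

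(ii) *Put $w_t=A(L)y_t^0=b(L)\varepsilon_t$. Replacing each entry $y^0_{i,t-j}$ of $Y^0_{t,p}$ with $j>\nu_i$ by $w_{i,t-j+\nu_i}$ amounts to multiplication by a unit triangular matrix $\mathcal T_p$, with $\|\mathcal T_p\|_1\lesssim1$.*

(iii) *The $n$ entries $y^0_{i,t-j}$ with $1\le j\le\nu_i$ equal $Fx_t$ plus a stable process, with $F$ nonsingular.*

Let $p\ge q$. By the lemma, $W_{t,p}$ is a basis for the combinations of $Y^0_{t,p}$ from which the state cancels. Also, $A_0^{-1}w_t-y_t^0$ is a combination of $Y^0_{t,q}$. So the residual from projecting $A_0^{-1}w_t$ on $W_{t,p}$ has the form $y_t^0-\Theta_pY^0_{t,p}$. Call its variance $\Sigma_p$. Equivalently, $\Theta_p$ minimizes the residual variance among all coefficient matrices for which the state cancels. Put
$$\delta_p=\operatorname{tr}[\Sigma^{-1}(\Sigma_p-\Sigma)],\qquad \ell_p=\log\det(\Sigma^{-1}\Sigma_p).$$

The data $\hat y_t$ used in estimation are one of the following:

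- $y_t$ itself, if Assumption 3 holds;
- the residuals from regressing $y_1,\dots,y_T$ on the sequences $\lambda_k^t$, whether or not Assumption 3 holds.

All results cover both cases. The second is part (iii) of the theorems of BW. Let $\hat Y_{t,p}$ stack $p$ lags of $\hat y_t$, and define
$$\hat\Theta_p=\langle\hat y_t,\hat Y_{t,p}\rangle\langle\hat Y_{t,p},\hat Y_{t,p}\rangle^{-1},\qquad \hat\Sigma_p=\langle\hat y_t-\hat\Theta_p\hat Y_{t,p},\hat y_t-\hat\Theta_p\hat Y_{t,p}\rangle,$$
$$IC(p)=\log\det\hat\Sigma_p+ps^2C_T/T,\qquad\dot\Sigma=T^{-1}\sum_{t=1}^T\varepsilon_t\varepsilon_t'.$$
The penalty factor satisfies $\liminf C_T>1$ and $C_T/T\to0$.

**Theorem 2.**

(i) $\max_{q\le p\le H_T}\|\hat\Theta_p-\Theta_p\|_1=O_P((\log T/T)^{1/2})$.

(ii) *Suppose that $y^0_t$ is not a finite order autoregression. Then, uniformly in $q\le p\le H_T$,*
$$\hat\Sigma_p=\dot\Sigma+(\Sigma_p-\Sigma)-\frac{p(s+1)}T\Sigma+o_P\Big(\delta_p+\frac pT\Big),\tag{3}$$
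$$IC(p)+\frac{ps}T=\log\det\dot\Sigma+\Big\{\frac{ps^2}T(C_T-1)+\ell_p\Big\}\{1+o_P(1)\}.\tag{4}$$

(iii) *For $0\le p<q$, $IC(p)\to\infty$ in probability.*

To translate this into the terms of BW, project the last $s$ coordinates of $\tilde e_t$ on $\tilde e_{t-q},\dots,\tilde e_{t-jq}$. Let $\tilde\Sigma_j$ be the residual variance. Form $\tilde\delta_j$ and $\tilde\ell_j$ from it as above, with $\tilde\delta_{-1}=\infty$. Write $\tilde p=\lfloor p/q\rfloor$.

**Corollary 1.** *For positive multiples $p$ of $q$, the matrix $\Theta_p$ is the centring matrix in Theorems 3(i) and 4(i) of BW. Under the hypothesis of Theorem 2(ii), uniformly in $0\le p\le H_T$,*
$$IC(p)\le\log\det\dot\Sigma+\Big\{\frac{\tilde pqs^2}T(C_T-1)+\tilde\delta_{\tilde p-1}\Big\}\{1+o_P(1)\},\tag{5}$$
$$IC(p)+\frac{ps}T\ge\log\det\dot\Sigma+\Big\{\frac{\tilde pqs^2}T(C_T-1)+\tilde\ell_{\lceil p/q\rceil}\Big\}\{1+o_P(1)\}.\tag{6}$$

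**Remark 1.** We read the leading term in the bounds of BW as $\log\det\dot\Sigma$, as in their Theorem 2(iii). Then (5) is their upper bound. Their lower bound differs from (6) in two respects, and is false in general as printed. Both failures occur for $s=1$ and $y_t-y_{t-1}=\varepsilon_t+\varepsilon_{t-2}/2$, with independent standard normal $\varepsilon_t$.

(a) BW have $\tilde\delta$ in place of $\tilde\ell$. In the example, $IC(1)-\log\dot\Sigma\to\log(5/4)<1/4=\tilde\delta_1$. Since $\tilde\ell_j/\tilde\delta_j\to1$, their form follows from (6) on any range $p_T\le p\le H_T$ with $p_T\to\infty$.

(b) BW omit $ps/T$. In the example with $C_T=2$ and $p=\lfloor T^{1/3}\rfloor$, (4) gives $IC(p)-\log\dot\Sigma=o_P(p/T)$, whereas their bound requires at least $(1+o_P(1))p/T$. The term arises because $\hat\Sigma_p$ divides $T-p$ summands by $T$. It can be dropped if the divisor is $T-p$, or if $C_T\to\infty$. The sensitivity of lag selection to such conventions is discussed by Ng and Perron (2005).

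The conclusions of BW on the growth of the selected order follow readily.

**Corollary 2.** *Assume the hypothesis of Theorem 2(ii) and $H_T\to\infty$. Let $\hat p$ minimize $IC(p)+ps/T$ over $0\le p\le H_T$, or $IC(p)$ itself if $C_T\to\infty$. Then $\hat p\to\infty$ in probability. If moreover $c$ is rational, $C_T=\log T$ and $H_T/\log T\to\infty$, then $2\hat p\log\rho_0/\log T\to1$ in probability. Here $\rho_0$ is the least modulus of a pole of $c^{-1}$ outside the unit circle.*

## 5 Summary and Conclusions

After one polynomial filter, an MFI(1) autoregression is a stationary regression with $n$ additional, almost orthogonal regressors. The coefficient bound follows from a Neumann series. The expansion of the criterion follows by minimizing a quadratic and interpolating between a sparse set of lag lengths. Both results hold for every $q\le p\le H_T$, whether or not $p$ is a multiple of $q$.

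## A Preliminaries

Three standard tools are used.

**Wiener's lemma** (Gelfand, Raikov and Shilov, 1964). If $b\in\mathcal W$ is square and $\det b(z)\neq0$ for $|z|\le1$, then $b^{-1}\in\mathcal W$.

**The Doob and Burkholder–Gundy inequalities** (see Burkholder, 1973). A martingale $M_t=d_1+\dots+d_t$ satisfies, with an absolute constant in the second bound,
$$\mathbb E\max_{t\le T}|M_t|^2\le4\,\mathbb E|M_T|^2,\qquad \mathbb E|M_T|\lesssim\mathbb E\Big(\sum_{t\le T}\mathbb E(d_t^2|\mathcal F_{t-1})\Big)^{1/2}.\tag{7}$$

**The martingale invariance principle** (Ethier and Kurtz, 1986, Theorem 7.1.4), in the following special case. Let $G_r$ be bounded nonrandom real matrices with $T^{-1}\sum_{r=1}^TG_r\Sigma G_r'\to\Omega$. Then $T^{-1/2}\sum_{1\le r\le Tu}G_r\varepsilon_r$, $0\le u\le1$, converges weakly to a Brownian motion with variance $\Omega$.

Put $m=\max(H_T,\lceil T^{1/3}\rceil)$, so that $m\kappa_T\to0$. Let $\xi_t$ collect the $n$ variables $T^{-1/2}\hat y_{i,t-j}$ with $1\le j\le\nu_i$.

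**Lemma 2.** *The following hold uniformly in $q\le p\le m$ and $0\le j\le m$.*

(i) *$A(L)\hat y_t=w_t+\mu_t$, where $\mu_t$ is harmonic with amplitudes $O_P(T^{-1/2})$.*

(ii) *For stable $v_t$, both $\langle\lambda_k^t,v_{t-j}\rangle$ and $\langle\xi_t,v_{t-j}\rangle$ are $O_P(T^{-1/2})$.*

(iii) *$V_p=\langle\xi_t,\xi_t\rangle$ and $V_p^{-1}$ are $O_P(1)$.*

**Proof of (i):** Write $\hat y_t=y_t^0+\sum_k\lambda_k^t\beta_k$. The amplitudes of $\mu_t$ are $A(\bar\lambda_k)\beta_k$. For raw data under Assumption 3 they vanish, and $\beta_k=O_P(1)$.

In the other case, the sample Gram matrix of the $\lambda_k^t$ is $I+O(1/T)$. Also $\mathbb E|y_t^0|^2\lesssim T$ for $|t|\le T$. Therefore
$$\beta_k=-T^{-1}\sum_{t=1}^T\bar\lambda_k^ty_t^0+O_P(T^{-1/2})=O_P(T^{1/2}).$$
Now $A(\bar\lambda_k)\sum_t\bar\lambda_k^ty_t^0$ equals $\sum_t\bar\lambda_k^tw_t$ plus a bounded number of end terms. The latter sum and each end term are $O_P(T^{1/2})$, which proves (i).

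In both cases Lemma 1(iii) gives
$$\xi_t=T^{-1/2}Fx_t+(\text{harmonic with amplitudes }O_P(1))+T^{-1/2}(\text{stable}).\tag{8}$$

**Proof of (ii):** First take $v_t=\varepsilon_{t-r}$, and put $h=j+r$. Doob's inequality gives $\mathbb E\max_{p,j}|\langle\lambda_k^t,\varepsilon_{t-h}\rangle|\lesssim T^{-1/2}$. Next, with all sums over $t$ ending at $T$,
$$\sum_{t>p}x_t\varepsilon_{t-h}'=J^h\sum_{t>\max(p,h)}x_{t-h}\varepsilon_{t-h}'+\sum_{i=1}^hJ^{i-1}K\sum_{t>\max(p,i)}\varepsilon_{t-i}\varepsilon_{t-h}'.\tag{9}$$
The first sum on the right is an increment of the martingale $\sum_tx_t\varepsilon_t'$, whose expected maximum is $O(T)$ by Doob's inequality. In the second, only $i=h$ has nonzero mean. Theorem 1(i) thus gives
$$\mathbb E\max_{p,j}|\langle x_t,\varepsilon_{t-h}\rangle|\lesssim1+(m+r)\kappa_T\lesssim1+r.$$
For a general stable $v_t$, sum these bounds against its coefficients. This proves the first claim and shows $\langle x_t,v_{t-j}\rangle=O_P(1)$. The second claim now follows from (8).

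**Proof of (iii):** The bound on $V_p$ is clear from (8). For the inverse it suffices to take $p=m$, because $V_p\ge V_m$. Let $x_{t,k}$ be the $k$th block of $x_t$, and put
$$\zeta_{t,k}=\begin{pmatrix}\lambda_k^{t-1}\\T^{-1/2}x_{t,k}\end{pmatrix}=\lambda_k^{t-1}\begin{pmatrix}1\\T^{-1/2}\sum_{r=1}^{t-1}\bar\lambda_k^rK_k\varepsilon_r\end{pmatrix}.$$
The vector $\zeta_{t+1,k}-\lambda_k\zeta_{t,k}$ is $O(T^{-1/2})$ in $L^2$. Shifting $t$ by one therefore gives $(1-\lambda_k\bar\lambda_l)\langle\zeta_{t,k},\zeta_{t,l}\rangle=o_P(1)$. So the blocks with $k\ne l$ vanish in the limit.

Apply the invariance principle to real and imaginary parts. It shows that $\langle\zeta_{t,k},\zeta_{t,k}\rangle$ converges in law to the Gram matrix of $(1,B_k)$ in $L^2[0,1]$, where $B_k$ is a Brownian motion with $\mathbb EB_k(1)B_k(1)^*=K_k\Sigma K_k^*>0$. Almost surely every nonzero combination of the coordinates of $B_k$ has positive quadratic variation, and so is nonconstant. The limit is therefore nonsingular.

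Hence the sample Gram matrix of all the $\zeta_{t,k}$ has an $O_P(1)$ inverse. By (8), $\gamma'\xi_t$ is a combination of the $\zeta_{t,k}$ whose coefficient vector has length at least $|F'\gamma|$, plus a term of $|\cdot|_T$ norm $o_P(1)|\gamma|$. As $F$ is nonsingular, (iii) follows. □

## B Proofs of the Theorems

### B.1 Proof of Theorem 1

**Proof of (i):** By the triangle inequality, we may take $u_t$ and $v_t$ to be coordinates of $\varepsilon_{t-r}$ and $\varepsilon_{t-r'}$, provided the bound is uniform in $r,r'$. Each of the $(T+1)^3$ sums is then a martingale $M=\sum_td_t$ for a shifted filtration. When the two total lags coincide, this uses the constant conditional variance.

Put $\chi_t=1+|\varepsilon_t|^4+\mathbb E(|\varepsilon_t|^4|\mathcal F_{t-1})$. For all these martingales simultaneously,
$$\sum_t\{d_t^2+\mathbb E(d_t^2|\text{past})\}\le B:=\text{const}\sum_{|t|\le T}(\chi_{t-r}+\chi_{t-r'}),\qquad\mathbb EB\lesssim T.$$
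The inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give $\mathbb E\exp(\pm\kappa_TM-\kappa_T^2B/2)\le1$. Sum over signs and martingales, and apply Jensen's inequality:
$$\kappa_T\,\mathbb E\max|M|\le\kappa_T^2\,\mathbb EB/2+\log(2(T+1)^3)\lesssim T\kappa_T^2.$$

**Proof of (ii):** The spectral density of $w_t$ and its inverse are bounded. Hence so are the doubly infinite covariance matrix of $w_t$ and its inverse $\Lambda$, as operators on $\ell^2$. This gives the eigenvalue bounds.

Since $b^{-1}\in\mathcal W$, the blocks of the Toeplitz matrix $\Lambda$ satisfy $\sum_j(1+|j|)|\Lambda_j|<\infty$. Let subscript 1 denote the indices in $W_{t,p}$ and subscript 2 all others. Block inversion gives
$$\Gamma_p^{-1}=\Lambda_{11}-\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21}.$$
The first term has bounded column sums. Only $O(1+|j|)$ entries of $\Lambda_{12}$ have time lag $j$, so the sum of all its absolute entries is bounded. The entries of $\Lambda_{22}^{-1}$ are bounded by the operator norm of $\Lambda^{-1}$. Thus the absolute entries of the second term also have a bounded sum.

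**Proof of (iii):** We first treat white noise regressors. Let $U_t$ stack $\Sigma^{-1/2}\varepsilon_{t-j}$, $1\le j\le p$. Put $M_t=\sum_{r=p+1}^t\eta_rU_r$, which is zero for $t\le p$. Then
$$|M_T|^2=\sum_{t>p}\eta_t^2|U_t|^2+2\sum_{t>p}\eta_tU_t'M_{t-1}.$$
The variable $|U_t|^2-ps$ is a sum of $p$ consecutive martingale differences $\varepsilon_r'\Sigma^{-1}\varepsilon_r-s$. It is therefore $O(\sqrt p)$ in $L^2$, and Doob's inequality gives $\mathbb E\max_{p<t\le T}|U_t|^2\lesssim\sqrt T$. Also $\sum_{t>p}\eta_t^2=T+O(\sqrt T)$ in $L^2$. So the first sum is $Tps+O(T\sqrt p)$ in $L^1$.

The conditional variances of the terms of the second sum add up to at most
$$2\sum_t(U_t'M_{t-p-1})^2+2\max_t|U_t|^2\sum_t|M_{t-1}-M_{t-p-1}|^2.$$
Since $\mathbb E(U_tU_t'|\mathcal F_{t-p-1})=I$, the two sums here have means $O(T^2p)$ and $O(Tp^2)$. By (7) and Cauchy–Schwarz, $\mathbb E|\sum_t\eta_tU_t'M_{t-1}|\lesssim T\sqrt p+T^{3/4}p\lesssim T\sqrt p$. Hence
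$$\mathbb E\big|T^{-1}|M_T|^2-ps\big|\lesssim\sqrt p.\tag{10}$$

Now let $\phi_t$ be a stationary orthonormal basis for the joint span of $W_{t,p}$ and $U_t$. In this basis, let $P$ and $P_0$ be the orthogonal projections on their respective spans. The vector $g=T^{-1/2}\sum_{t>p}\eta_t\phi_t$ satisfies
$$\mathbb Egg'\le I,\qquad Q_p=|Pg|^2,\qquad T^{-1}|M_T|^2=|P_0g|^2.$$
The squared distance of $w_{i,t-j}$ from the span of $U_t$ is $O(\sum_{r>p-j}|b_r|^2)$. Using (ii) and $\operatorname{tr}P_0-\operatorname{tr}P=n$, we get
$$|P-P_0|^2=n+2\operatorname{tr}P(I-P_0)\lesssim1+\sum_rr|b_r|^2\lesssim1.$$
Thus $\mathbb E\big||Pg|^2-|P_0g|^2\big|\le|P-P_0|\,|P+P_0|\lesssim\sqrt p$. Combine this with (10). □

### B.2 Proof of Lemma 1

Scan the rows of $CJ^{-1},CJ^{-2},\dots$ in order, and keep each row that is linearly independent of its predecessors. If row $i$ of $CJ^{-j}$ is dependent, multiplication by $J^{-1}$ shows that row $i$ of $CJ^{-j-1}$ is dependent too. So row $i$ is kept exactly for $j\le\nu_i$, where $\sum_i\nu_i=n$ and $\max_i\nu_i=q$. The kept rows form $F$, which proves (iii).

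Express row $i$ of $CJ^{-\nu_i-1}$ through the earlier kept rows. The coefficients are unique. They are therefore real, because conjugation only permutes the columns. After multiplication by $J$, these $s$ relations read $\sum_jA_jCJ^{-j}=0$, which defines $A$.

By construction, $w_{i,t-j+\nu_i}$ is $y^0_{i,t-j}$ minus a combination of earlier entries of $Y^0_{t,p}$ within $q$ lags. The coefficients do not depend on $j$ or $p$. This proves (ii).

The leading row coefficients of $A$ form a unit triangular matrix, so $\det A$ has degree exactly $n$. Since $A(\bar\lambda_k)C_k=0$, it vanishes to order at least $n_k$ at $\bar\lambda_k$. This accounts for all its zeros:
$$\det A(z)=\det A_0\,\det(I-zJ),\qquad\det A_0\ne0.$$
By (1) we have $b\in\mathcal W$, and by Assumption 1 we have $\det b(z)\neq0$ for $|z|<1$.

For $0<|z|<1$, apply (2) at the points $\omega z$ with $\omega^q=1$. The matrices $\iota(\omega z)$ together form a nonsingular block Vandermonde matrix. Hence $\tilde\psi(z^q)$ is similar to $\operatorname{diag}_\omega\psi(\omega z)$, and
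$$\det\tilde c(z^q)=\det(I-z^qJ^q)\prod_\omega\det\psi(\omega z)=\prod_\omega\frac{\det b(\omega z)}{\det A_0}.$$
By continuity the outer expressions also agree on the unit circle. So Assumption 4 excludes zeros of $\det b$ there, and Wiener's lemma completes (i). □

### B.3 Proof of Theorem 2

Let $q\le p\le m$ and fix $a$ as in Section 3. By Lemma 1(ii), the regression of $a'\hat y_t$ on $\hat Y_{t,p}$ is a reparametrization of the regression of $a'A_0^{-1}(w_t+\mu_t)$ on $\xi_t$ and $\hat W_{t,p}$. Here $\hat W_{t,p}$ is $W_{t,p}$ with $w+\mu$ in place of $w$.

Theorem 1(i) and Lemma 2(ii) show that $X_t=(\xi_t',W_{t,m}')'$ satisfies, entrywise,
$$\langle X_t,X_t\rangle=\operatorname{diag}(V_p,\Gamma_m)+O_P(\kappa_T).\tag{11}$$
Since $m\kappa_T\to0$, the error is $o_P(1)$ both in $\|\cdot\|_1$ and in the spectral norm.

Let $\theta_p$ be the coefficient vector of the projection of $a'A_0^{-1}w_t$ on $W_{t,p}$. The autocovariances of $w_t$ are summable, so Theorem 1(ii) gives $\|\theta_p\|_1\lesssim1$.

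**Proof of (i):** By Cauchy–Schwarz, adding $\mu$ to $w$ changes each sample moment by $O_P(T^{-1/2})$. Hence (11), Theorem 1(ii), Lemma 2(iii) and a Neumann series show that the inverse sample Gram matrix of $(\xi_t,\hat W_{t,p})$ is $O_P(1)$ in $\|\cdot\|_1$.

The variable $a'A_0^{-1}w_t-\theta_p'W_{t,p}$ is uncorrelated with $W_{t,p}$, and $\|\theta_p\|_1\lesssim1$. By Theorem 1(i) and Lemma 2, the residual at the coefficients $(0,\theta_p)$ therefore has sample covariance $O_P(\kappa_T)$ with every regressor. So all entries of the estimation error are $O_P(\kappa_T)$. Undoing the scaling of $\xi_t$ and multiplying by $\mathcal T_p$ preserves this bound. Finally let $a$ run through a basis of $\mathbb R^s$.

**Proof of (ii):**

*Step 1: The approximation error.* Write $b^{-1}(z)=\sum_j\Phi_jz^j$, so that $\Phi_0=A_0^{-1}$. Then $a'A_0^{-1}w_t=\eta_t+\pi_t$, where $\pi_t=-a'\sum_{j\ge1}\Phi_jw_{t-j}$. Put
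$$r_{t,p}=\pi_t-\theta_p'W_{t,p},\qquad\sigma_p^2=\mathbb Er_{t,p}^2=a'(\Sigma_p-\Sigma)a\le\delta_p.$$
The bounds on the spectral density of $w_t$ give
$$\sum_{j>p}|\Phi_j|^2\lesssim\delta_p\lesssim\sum_{j>p-q}|\Phi_j|^2\lesssim p^{-3}.\tag{12}$$
If $\delta_p=0$, then $y_t^0=\Theta_pY^0_{t,p}+\varepsilon_t$, which is excluded. Consequently the quantities $N_p=p+T\delta_p$ satisfy $N:=\min_pN_p\to\infty$.

*Step 2: The least squares problem.* At arbitrary coefficients $(\gamma,\theta)$ the residual is $\eta_t+g_t$, where
$$g_t=h_t-\gamma'\xi_t+\mu_t^\theta,\qquad h_t=\pi_t-\theta'W_{t,p},$$
and $\mu_t^\theta$ is harmonic with amplitudes $O_P(T^{-1/2})(1+\|\theta\|_1)$. Put
$$\rho^2=\mathbb Eh_t^2+\gamma'V_p\gamma=\sigma_p^2+(\theta-\theta_p)'\Gamma_p(\theta-\theta_p)+\gamma'V_p\gamma.$$
Then $\|\theta\|_1\lesssim1+\sqrt m\,\rho$ and $|\gamma|=O_P(1)\rho$.

Moreover, $h_t$ is the orthogonal sum of $r_{t,m}$ and a combination of $W_{t,m}$. By (12) and $m\ge T^{1/3}$, both $\sigma_m$ and $|r_{t,m}|_T$ are $O_P(T^{-1/2})$. So (11) and Lemma 2(ii) give, uniformly also in $(\gamma,\theta)$,
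$$|g_t|_T=(1+o_P(1))\rho+O_P(T^{-1/2}),\qquad\langle\eta_t,g_t-h_t\rangle=O_P(\rho T^{-1/2}+T^{-1}).$$
Since $2\rho T^{-1/2}\le N^{-1/2}(\rho^2+N/T)$, it follows that
$$|\eta_t+g_t|_T^2=|\eta_t|_T^2+2\langle\eta_t,h_t\rangle+\rho^2+o_P(\rho^2+N/T).$$

For $\tau>0$, completing the square gives
$$\min_{\gamma,\theta}\{2\langle\eta_t,h_t\rangle+\tau\rho^2\}=2\langle\eta_t,r_{t,p}\rangle+\tau\sigma_p^2-\frac{Q_p}{\tau T}.$$
Using $\tau=1\pm o_P(1)$ for upper and lower bounds, we obtain
$$Ta'\hat\Sigma_pa=\sum_{t>p}\eta_t^2+2\sum_{t>p}\eta_tr_{t,p}+T\sigma_p^2-Q_p+o_P(N_p+Q_p).$$
Define $f_p=T\sigma_p^2-p(s+1)$ and
$$R_p=\Big|\sum_{t=1}^p(\eta_t^2-1)\Big|+2\Big|\sum_{t>p}\eta_tr_{t,p}\Big|+|Q_p-ps|.$$
The two sums are martingales with variances $O(p)$ and $O(T\delta_p)$. Together with Theorem 1(iii), this gives
$$|Ta'(\hat\Sigma_p-\dot\Sigma)a-f_p|\le(1+o_P(1))R_p+o_P(N_p),\qquad\mathbb ER_p\lesssim N_p^{1/2}.\tag{13}$$

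*Step 3: Uniformity.* Partition $\{q,\dots,m\}$ into cells according to the integer
$$k=\lfloor p^{1/3}-(T\delta_p)^{1/3}\rfloor.$$
Both $p^{1/3}$ and $-(T\delta_p)^{1/3}$ are nondecreasing. So each cell is an interval on which each of them varies by at most one. On cell $k$ we have $N+|k|^3\lesssim N_p$. For the set $\mathcal P$ of endpoints of cells, dominated convergence gives
$$\mathbb E\max_{p\in\mathcal P}\frac{R_p}{N_p}\lesssim\sum_{k\in\mathbb Z}(N+|k|^3)^{-1/2}\to0.$$
By (13), $Ta'(\hat\Sigma_p-\dot\Sigma)a=f_p+o_P(N_p)$ uniformly on $\mathcal P$.

Because $\Sigma_p$ is nonincreasing, $\sigma_p^2$ varies by no more than $\delta_p$ does. Within a cell, $f_p$ and $N_p$ therefore vary by $O(N_p^{2/3})=o(N_p)$. Also $a'\hat\Sigma_pa$ is nonincreasing in $p$, since raising $p$ adds regressors and deletes an observation. It thus lies between its values at the two endpoints, and the expansion extends to all $p$. Polarization in $a$ yields (3).

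*Step 4: The criterion.* With $\Delta=\hat\Sigma_p-\dot\Sigma$,
$$\log\det\hat\Sigma_p-\log\det\dot\Sigma=\int_0^1\operatorname{tr}[(\dot\Sigma+u\Delta)^{-1}\Delta]\,du.$$
By (3), the inverse differs by $o_P(1)$ from $(\Sigma+u(\Sigma_p-\Sigma))^{-1}$, and the latter is $\Sigma^{-1}+O(\delta_p)$. Inserting (3) for $\Delta$ shows that the integral equals
$$\ell_p-ps(s+1)/T+o_P(\delta_p+p/T).$$
Since $\Sigma\le\Sigma_p\le\Sigma_q$, we have $\ell_p\asymp\delta_p$. This proves (4).

**Proof of (iii):** By monotonicity it suffices to take $p=q-1$. Then
$$\det\hat\Sigma_{q-1}\cdot\det\langle\hat Y_{t,q-1},\hat Y_{t,q-1}\rangle=\det\langle\hat Y_{t+1,q},\hat Y_{t+1,q}\rangle.$$
Apply $\mathcal T_q$, which has determinant one. The right side is at least $T^n$ times the sample Gram determinant of $(\xi_t,\hat W_{t,q})$ over $q<t\le T$. That determinant is bounded away from zero in probability, by the proof of (i).

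The vector $\mathcal T_{q-1}\hat Y_{t,q-1}$ has at most $n-1$ unfiltered entries, each of mean square $O_P(T)$. Its other entries have mean square $O_P(1)$. By Hadamard's inequality the second determinant on the left is $O_P(T^{n-1})$. Hence $1/\det\hat\Sigma_{q-1}=O_P(1/T)$. □

### B.4 Proof of Corollary 1

Let $p=\tilde pq\ge q$, and let the columns of $\mathcal O_\perp$ be a real basis of the orthogonal complement of the range of $\mathcal O$. BW obtain their centring matrix by projecting the last $s$ coordinates of $\tilde e_t$ on
$$\tilde e_{t-q},\ \dots,\ \tilde e_{t-p+q},\ \mathcal O_\perp'\tilde e_{t-p}.$$
These are $ps-n$ combinations of $Y^0_{t,p}$ from which the state cancels. Their block triangular form makes them linearly independent, so they have the same span as $W_{t,p}$. The projected vector differs from $A_0^{-1}w_t$ by elements of that span. This identifies their matrix with $\Theta_p$ and shows that $\tilde\Sigma_{\tilde p}\le\Sigma_p\le\tilde\Sigma_{\tilde p-1}$.

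For any $p\ge q$, monotonicity now gives $\tilde\ell_{\lceil p/q\rceil}\le\ell_p\le\delta_p\le\tilde\delta_{\tilde p-1}$. Replacing $p$ by $\tilde pq$ in the penalty term of (4) changes the braces by $O(C_T/T)$. This is uniformly negligible, because $\min_p(p+T\delta_p/C_T)\to\infty$. So (5) and (6) follow for $p\ge q$. For $p<q$, (5) is void and (6) follows from Theorem 2(iii). □

### B.5 Proof of Corollary 2

Put $L_T(p)=\ell_p+ps^2(C_T-1)/T$. By Theorem 2, $\hat p\ge q$ with probability tending to one, and $L_T(\hat p)=(1+o_P(1))\min_pL_T(p)$. The minimum tends to zero and every $\ell_p$ is positive. Hence $\hat p\to\infty$ in probability.

If $c$ is rational, $b^{-1}$ has the same poles as $c^{-1}$ outside the unit circle, and by (12) it is not a polynomial. Take a minimal realization $\Phi_j=G_1G^{j-1}G_2$, $j\ge1$. Then $G$ has spectral radius $1/\rho_0$. Observability and controllability give $\sum_{j>p}|\Phi_j|^2\asymp|G^p|^2$. By (12), $\ell_p=\rho_0^{-2p+o(p)}$.

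With $p_*=\log T/(2\log\rho_0)$, it follows that $\min_pL_T(p)\le(1+o(1))p_*s^2\log T/T$. Fix $\epsilon\in(0,1)$. Orders $p\le(1-\epsilon)p_*$ are excluded because there $\ell_p\ge T^{-1+\epsilon/2}$ for large $T$. Orders $p\ge(1+\epsilon)p_*$ are excluded by the penalty alone. □
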